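\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[parfill]{parskip}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Sharp small-ball estimates for low-dimensional functions\\ under random Gaussian shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cornacchia, Mikulincer and Mossel showed that a random shift of the inputs gives every Lipschitz single-index model a first Hermite coefficient of constant order. Their main estimate bounds the probability that this coefficient is below $\lambda$ by $\exp(-c\log^{2/3}(1/\lambda))$, and they suggest that the power $2/3$ can be raised. We determine the worst-case probability, including the constant in the exponent. For shifts of standard deviation $\eta$ it is $\exp(-(2/\eta+o(1))\sqrt{\log(1/\lambda)})$, so the power $2/3$ has to be corrected to $1/2$. The same upper bound holds for multi-index models, with no dependence on the number of indices. We then obtain polynomial bounds, which are stronger than the one originally stated, in two ways. The first is to reduce the shift, and needs no regularity of the target. The second keeps the shift and transforms the labels. It gives $O(\lambda^{c/L^2})$ for every $L$-Lipschitz target without label noise, and $\lambda^{c/\log\log(1/\lambda)}$ under arbitrary sub-exponential noise.
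\end{abstract}

\section{Introduction}
Many regression problems in high dimension are governed by a few hidden directions, and the cost of solving them is mostly the cost of finding a first correlation with those directions. The basic example is the \emph{single-index model}. One observes pairs $(x_i,y_i)$ with $y_i=f(\langle w^*,x_i\rangle)+\zeta_i$, where $w^*\in\bR^d$ is an unknown unit vector, $f:\bR\to\bR$ is the target function and $\zeta_i$ is independent noise. For standard Gaussian inputs, the sample complexity of online SGD is a power of $d$ set by the \emph{information-exponent} of $f$, the smallest positive degree in its Hermite expansion \cite{DH,BGJ}. If the labels may be transformed first, this role passes to the \emph{generative-exponent} \cite{DPLB}. Both exponents can be arbitrarily large.

Cornacchia, Mikulincer and Mossel \cite{CMM} proposed a smoothed version of the model. A vector $\alpha\sim\cN(0,\eta^2\mathrm I_d)$ is drawn once, and the inputs follow $\cN(\alpha,\mathrm I_d)$. This translates $f$ by $\mu=\langle w^*,\alpha\rangle\sim\cN(0,\eta^2)$, and the first Hermite coefficient becomes
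\[
F_1(\mu)=\E_{Z\sim\cN(0,1)}[f(\mu+Z)Z].
\]
Their main theorem \cite[Theorems 1 and 6]{CMM} says that $F_1(\mu)$ is unlikely to be small, uniformly in $f$. Its quantitative form states that for $\eta=1$, normalized Lipschitz non-linear $f$, and small $\lambda$,
\begin{equation}\label{eq:cmm}
\pr\left(|F_1(\mu)|\le\lambda\right)\le\exp\left(-c\log^{2/3}(1/\lambda)\right).
\end{equation}
Correlating labels with inputs finds $w^*$ from about $d/F_1(\mu)^2$ samples. The rate in such an estimate therefore decides how the sample size depends on the failure probability.

We identify the exact rate, which turns out to be slower than \eqref{eq:cmm}. The obstruction is that $F_1$ can vanish to order about $R^2/2$ at distance $R$ from the origin, so the rare large shifts are the harmful ones. We then show how to remove this obstruction, which can be summarized as follows:
\begin{center}
\emph{With a smaller shift, or with transformed labels, the first-order signal\\ of every Lipschitz target is polynomially large in the failure probability.}
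\end{center}
Here the degree of the polynomial depends only on the Lipschitz constant. For transformed labels that are also noisy, we lose an iterated logarithm in the degree.

\subsection{Summary of contributions}
\paragraph{The first Hermite coefficient.} Theorem~\ref{thm:rate} gives the worst-case small-ball probability of $F_1(\mu)$, with the sharp constant in the exponent, and a counterexample to \eqref{eq:cmm}. Theorem~\ref{thm:all} is non-asymptotic and dispenses with both the regularity and the non-linearity assumptions of \cite{CMM}. For Lipschitz targets it is tight in the Lipschitz constant, the size of the shift and the failure probability simultaneously.

\paragraph{Transformed labels.} Theorem~\ref{thm:labels} treats the coefficient that defines the generative-exponent. For this coefficient the power of the logarithm is $1$ without noise and $1-o(1)$ with noise. As a consequence, $w^*$ can be recovered from $O(d)$ samples, with $f$, the shift and the noise law all unknown, and with a nearly polynomial dependence on the failure probability (Corollary~\ref{cor:alg}).

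\paragraph{Multi-index models.} Theorem~\ref{thm:multi} extends the sharp upper bound to targets on $\bR^k$, with constants independent of $k$. It follows from an inequality of Carbery--Wright type for Gaussian convolutions of bounded functions (Theorem~\ref{thm:conv}).

\subsection{Related work}
\paragraph{Shifted inputs.} Bai and Taqqu \cite{BT} observed, in the context of long-memory processes, that a Hermite rank above one is unstable under shifts. Estimates that are uniform in $f$ were introduced in \cite{CMM}, the work closest to ours. From it we take the plan of continuing $F_1$ to the complex plane and combining a local sublevel estimate with a Gaussian tail bound. Theorem~\ref{thm:all}(a) follows this plan directly. That paper also remarks, without rates, that its argument should extend to smaller shifts, less regular targets and several indices.

\paragraph{Sublevel sets of analytic functions.} Carbery and Wright \cite{CW} for polynomials, and Nazarov, Sodin and Volberg \cite{NSV} for analytic functions, obtain dimension-free estimates by combining localization \cite{LS} with a one-dimensional inequality. We use the same scheme, and our Lemma~\ref{lem:local} is a variant of \cite[Lemma B]{NSV}. The exponent in \cite{NSV} is controlled by the growth of the function on a complex ball. In our setting that ball has radius about $\eta\sqrt k$, so their theorem gives bounds that deteriorate with $k$. The order $R^2$ for the number of zeros of a Gaussian convolution in an interval of length $R$ is familiar from work on Gaussian mixtures \cite{DYPS,PW,KK}. We need its leading constant, and zeros that coincide.

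\paragraph{Label transformations.} Transforming the labels lowers the information-exponent of a polynomial target to at most two \cite{CM,DPLB}, and powers of the label suffice \cite{LOSW}. For Lipschitz targets no such bound holds without a shift \cite{DPLB}. Our argument combines the two operations. It rests on a classical fact from Gaussian quadrature \cite{Sz}: a positive measure that shares many moments with the Gaussian cannot have a wide gap near the origin.

\section{Main results for single-index models}\label{sec:main}
Throughout, $\eta\in(0,1]$, $\delta\in(0,\frac12]$, and $\mu\sim\cN(0,\eta^2)$ and $Z\sim\cN(0,1)$ are independent. We write $\gamma$ and $\phi$ for the law and density of $Z$, $H_j$ for the orthonormal Hermite polynomials, and $\hat f(j)=\E[f(Z)H_j(Z)]$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_\eps$ depends only on $\eps$.

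\begin{definition}
A function $f:\bR\to\bR$ is \emph{normalized} if $\E f(Z)=0$ and $\E f(Z)^2=1$. For $L\ge1$, $\cF_L$ is the class of normalized $L$-Lipschitz functions.
\end{definition}

\subsection{Information-exponent after a shift}
\begin{theorem}[The exact rate]\label{thm:rate}
Fix $L>1$ and $\eta\in(0,1]$. As $\lambda\to0$,
\[
\sup_{f\in\cF_L}\pr\left(|F_1(\mu)|\le\lambda\right)=\exp\left(-\Big(\frac2\eta+o(1)\Big)\sqrt{\log(1/\lambda)}\right).
\]
Moreover, a single $f\in\cF_L\cap C^2(\bR)$ with $f''(\frac12)\ne0$ attains this rate along a sequence $\lambda\to0$.
\end{theorem}

The last function satisfies Assumption 1 of \cite{CMM}, so \eqref{eq:cmm} fails even if $c$ may depend on $f$. The discrepancy comes from \cite[Lemma 6]{CMM}, which bounds $|F_1(z)|$ by $\sqrt{1+|z|}\,e^{|z|}$ on the complex plane. The series that appears there in fact gives $\sqrt{1+|z|^2}\,e^{|z|^2/2}$. The qualitative conclusion of \cite{CMM}, which is the part used by their algorithms, is unaffected.

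Our next result tracks all parameters and applies to every square-integrable target.

\begin{theorem}[All parameters]\label{thm:all}
(a) Let $f$ be normalized and let $D\ge1$ satisfy $\sum_{1\le j\le D}\hat f(j)^2\ge\frac12$. With probability at least $1-\delta$,
\[
|F_1(\mu)|\ge(\eta\delta/D)^{C(D+\eta^2\log(1/\delta))}.
\]
For $f\in\cF_L$ one may take $D=2L^2$.

(b) There is an absolute constant $L_0$ such that for all $L\ge L_0$ and all $\eta,\delta$, some $f\in\cF_L$ satisfies, with probability at least $\delta$,
\[
|F_1(\mu)|\le(\eta\delta/L)^{c(L^2+\eta^2\log(1/\delta))}.
\]
\end{theorem}

Part (a) covers polynomials and discontinuous targets. It also shows that a smaller perturbation can be more useful than a larger one. For $\delta\le1/e$, the choice $\eta=\log^{-1/2}(1/\delta)$ gives the polynomial bound $|F_1(\mu)|\ge(\delta/D)^{CD}$. By Theorem~\ref{thm:rate}, no fixed $\eta$ achieves this.

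\subsection{Generative-exponent after a shift}
We now keep $\eta$ arbitrary and let the learner transform the label $Y=f(\mu+Z)+\zeta$, where $\zeta$ is independent of $(\mu,Z)$. Expectations and norms involving $Y$ are taken with $\mu$ fixed. The best first Hermite coefficient that a transformation can produce is
\[
\Gamma(\mu)=\sup\left\{\E[T(Y)Z]:\E T(Y)^2\le1\right\}=\big\|\E[Z\mid Y]\big\|_2 .
\]
This is the quantity $\lambda_1$ of \cite{DPLB}. It is positive exactly when the generative-exponent is one.

\begin{theorem}[Transformed labels]\label{thm:labels}
Let $f\in\cF_L$.

(a) If $\zeta=0$, then $\Gamma(\mu)\ge(\eta\delta/L)^{CL^2}$ with probability at least $1-\delta$.

(b) Suppose that $\E e^{|\zeta|/K}\le2$ for some $K\ge1$, and put
\[
\lambda_*=(\eta\delta/L)^{C(L^2+\log K+\log\log(e/\delta))}.
\]
There is an integer $p=p(L,\delta)\le C\log(L/\delta)$ such that, with probability at least $1-\delta$,
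\[
\max_{1\le j\le p}|\E[Y^jZ]|\ge\lambda_*\qquad\text{and}\qquad\max_{1\le j\le p}\|Y^j\|_4\le1/\lambda_* .
\]
On this event $\Gamma(\mu)\ge\lambda_*^2$.
\end{theorem}

For comparison with \eqref{eq:cmm}, take $\eta=1$. The two parts give, respectively,
\[
\pr(\Gamma(\mu)\le\lambda)\le2L\lambda^{c/L^2}\qquad\text{and}\qquad
\pr(\Gamma(\mu)\le\lambda)\le\exp\left(-\frac{c\log(1/\lambda)}{\log\log(1/\lambda)}\right),
\]
the latter for $\lambda\le\lambda_0(L,K)$. Part (b) includes the sub-Gaussian noise of \cite{CMM}. One cannot hope for more than a power of $\lambda$. Indeed, if $f$ is even and $X=\mu+Z$, then conditioning on $|X|$ gives $\Gamma(\mu)\le\|X\tanh(\mu X)-\mu\|_2\le C|\mu|$ for $|\mu|\le1$.

\subsection{Algorithmic consequences}
Given $2n$ independent samples from the shifted model, compute
\[
v_j=\frac1{2n}\sum_{i=1}^n\big(y_{2i}^j-y_{2i-1}^j\big)(x_{2i}-x_{2i-1}),\qquad 1\le j\le p,
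\]
and let $\hat w$ be the longest of these vectors, rescaled to unit length.

\begin{corollary}\label{cor:alg}
In the setting of Theorem~\ref{thm:labels}(b), let $\eps\in(0,1)$ and
\[
n\ge\frac d{\eps^2}\left(\frac L{\eta\delta}\right)^{C(L^2+\log K+\log\log(e/\delta))}.
\]
Then $\min_\pm\|\hat w\pm w^*\|\le\eps$ with probability at least $1-2\delta$ over the shift and the sample.
\end{corollary}

The vector $v_1$ is a version of Brillinger's estimator \cite{Br}, so linearity in $d$ is classical once a coefficient is bounded below. What is new is the explicit bound over all of $\cF_L$. For $v_1$ alone and fixed $L>1$ and $\eta$, Theorem~\ref{thm:rate} shows that the worst-case $(1-\delta)$-quantile of $F_1(\mu)^{-2}$ is $\exp((\eta^2/2+o(1))\log^2(1/\delta))$. The gradient methods of \cite{CMM} use $d\log^2d$ samples for known $f$ and $d^2\log d$ for unknown $f$, and are shown to succeed with probability close to $\frac12$. The corollary is proved in Appendix~\ref{app:alg}.

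\subsection{Beyond one index}
For $f:\bR^k\to\bR$, let $\mu\sim\cN(0,\eta^2\mathrm I_k)$ and $Z\sim\cN(0,\mathrm I_k)$ be independent. The first Hermite coefficients now form a vector $F_1(\mu)=\E_Z[f(\mu+Z)Z]$. We bound its component in any subspace on which $f$ depends.

\begin{theorem}[Any number of indices]\label{thm:multi}
Let $f:\bR^k\to\bR$ be $L$-Lipschitz with $L\ge1$, and let $X=\mu+Z$. Let $P$ be an orthogonal projection with $\E\Var\big(f(X)\mid(\mathrm I_k-P)X\big)\ge1$, and put $M=L^2\log(e/\eta)$. For every $\eps\in(0,1)$, with probability at least $1-\delta$,
\[
\log\frac1{\|PF_1(\mu)\|}\le(1+\eps)\frac{\eta^2}4\log^2\frac1\delta+C_\eps M\log\frac M\delta .
\]
\end{theorem}

The constant $\frac14$ is optimal already for $k=1$, by Theorem~\ref{thm:rate} after rescaling $f$. It is necessary to measure the variance under the law of $X$. The function $(1-|\|x\|-\sqrt k|)_+$ has variance bounded below under $\cN(0,\mathrm I_k)$, yet for fixed $\eta$ it has $\E\|F_1(\mu)\|\le\pr(|\|X\|-\sqrt k|\le1)\to0$ as $k\to\infty$.

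\section{Small-ball estimates for Gaussian convolutions}\label{sec:conv}
The upper bounds above come from properties of Gaussian convolution. For $h\in L^2(\gamma)$, the generating function of the Hermite polynomials shows that $h*\phi$ is entire, with
\begin{equation}\label{eq:taylor}
(h*\phi)(z)=\E\big[h(Z)e^{zZ-z^2/2}\big]=\sum_{j\ge0}\hat h(j)\frac{z^j}{\sqrt{j!}},\qquad (h*\phi)'(x)=\E[h(x+Z)Z]\quad(x\in\bR).
\end{equation}
Let $\phi_k$ be the standard Gaussian density on $\bR^k$. For Lipschitz $f$ we have $F_1=\nabla f*\phi_k$. Since $|\phi_k(x+iy)|=e^{\|y\|^2/2}\phi_k(x)$,
\begin{equation}\label{eq:growth}
|(h*\phi_k)(x+iy)|\le e^{\|y\|^2/2}\,(|h|*\phi_k)(x).
\end{equation}
Our first estimate applies to all bounded functions.

\begin{theorem}\label{thm:conv}
Let $g:\bR^k\to\bR^{k'}$ be measurable with $\|g\|\le1$ everywhere. Let $F=g*\phi_k$ and $\mu\sim\cN(0,\eta^2\mathrm I_k)$. Suppose that $\E\|F(\mu)\|^2\ge\tau^2$ with $\tau\in(0,1]$, and put $\Lambda=\log(e/\tau)$. For every $\eps\in(0,1)$, with probability at least $1-\delta$,
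\begin{equation}\label{eq:conv}
\log\frac1{\|F(\mu)\|}\le(1+\eps)\frac{\eta^2}4\log^2\frac1\delta+C_\eps\Lambda\log\frac\Lambda\delta .
\end{equation}
\end{theorem}

The constant has a simple explanation, which the proof makes precise. Where the density of $\mu$ has dropped by $e^{-b}$, the function $F$ behaves at worst like a polynomial of degree $\eta^2b$. There we can afford to discard a set of length $\delta e^b$. Outside it, $\log(1/\|F\|)$ is at most about $\eta^2b(\log(1/\delta)-b)$, which is largest at $b=\frac12\log(1/\delta)$.

Our second estimate applies to non-negative functions that are small on a short interval.

\begin{proposition}\label{prop:gap}
Let $n\ge2$ be even, $B\ge2$ and $s=1/(12n+4B)$. Let $h:\bR\to[0,\infty)$ satisfy $\E h(Z)=1$, $\E h(Z)^2\le e^B$, and $h(u)\le\frac14$ whenever $u^2\le6/n$. Then for every $\theta\in(0,1]$,
\[
\left|\left\{x\in[-s/2,s/2]:|(h*\phi)'(x)|<(\theta s^{12})^{16n}\right\}\right|\le2\theta s .
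\]
\end{proposition}

The point is that the exponent $16n$ depends only on the width of the interval, and not on $B$. A Lipschitz target is nearly constant on every interval of length $c/L$, wherever that interval lies. A non-negative transformation of the label that is small near this constant value thus has effective degree $O(L^2)$, however large the shift is.

Appendix~\ref{app:conv} proves these two estimates. Appendix~\ref{app:upper} proves the small-ball upper bounds of Section~\ref{sec:main}, and Appendix~\ref{app:lower} constructs the extremal targets.

\section{Conclusion}
For the first Hermite coefficient of a randomly shifted Lipschitz target, the worst-case small-ball probability has the power $1/2$ of the logarithm, with constant $2/\eta$, for any number of indices. In the single-index model, reducing the shift or transforming noiseless labels makes the bound polynomial. We do not know whether the iterated logarithm in Theorem~\ref{thm:labels}(b) is necessary, or whether the dependence on $L$ in Theorem~\ref{thm:labels}(a) is optimal. It would also be interesting to extend Theorem~\ref{thm:labels} to $\bR^k$ with constants independent of $k$.

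\appendix

\section{Analysis of the estimator}\label{app:alg}
\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Fix a shift in the event of Theorem~\ref{thm:labels}(b). The vector $v_j$ is an average of $n$ independent copies of $\frac12(y^j-y'^j)(x-x')$. Its mean is $\E[Y^jZ]\,w^*$. By Cauchy--Schwarz, each copy has second moment at most $\|Y^j\|_4^2\,(\E\|x-x'\|^4)^{1/2}\le4d/\lambda_*^2$. Our assumption implies $n\ge64pd/(\delta\eps^2\lambda_*^4)$. Chebyshev's inequality and a union bound then give, with probability at least $1-\delta$,
\[
\|v_j-\E v_j\|\le\eps\lambda_*/4\qquad\text{for all }j\le p.
\]
The longest $v_j$ has norm at least $3\lambda_*/4$ and lies within $\eps\lambda_*/4$ of the line $\bR w^*$. The sine of its angle with that line is at most $\eps/3$, which proves the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:conv}}\label{app:conv}
\subsection{A local estimate}
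We use P\'olya's inequality \cite{Po}: if $P$ is a monic complex polynomial of degree $n\ge1$ and $b>0$, then $|\{x\in\bR:|P(x)|\le b^n\}|\le4b$.

\begin{lemma}\label{lem:local}
Let $G$ be holomorphic near the closed unit disc, with $|G|\le1$ on the disc. Let $|w|<1$, $\sigma\in(0,\frac12]$ and $N>0$ satisfy
\[
|G(w)|\ge\rho^N,\qquad\text{where }\rho=\frac{|w|+\sigma}{1+\sigma|w|}.
\]
Then for all $\ell>0$ and $\theta\in(0,1]$,
\[
\left|\left\{x\in[-\sigma/2,\sigma/2]:|x-w|\le\ell,\ |G(x)|<(\theta\sigma^{24})^N\right\}\right|\le\theta\ell .
\]
\end{lemma}
\begin{proof}
Note that $\max(|w|,\sigma)\le\rho<1$. Let $z_1,\dots,z_n$ be the zeros of $G$ in $|z|<\sigma$, with multiplicity, and write $G=BQ$ with $B(z)=\prod_j\frac{z-z_j}{1-\bar z_jz}$. Both $|B|$ and $|Q|$ are at most $1$ on the disc, so both are at least $\rho^N$ at $w$. Each factor of $B(w)$ has modulus at most $\frac{|w|+|z_j|}{1+|w||z_j|}\le\rho$. Hence $n\le N$.

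Let $M=\max_{|z|\le\sigma/2}|Q(z)|$. The three-circles theorem with radii $\sigma/2<\rho<1$ gives
\[
\rho^N\le|Q(w)|\le M^{\log\rho/\log(\sigma/2)},
\]
so $M\ge(\sigma/2)^N$. The function $-\log|Q|$ is non-negative and harmonic in $|z|<\sigma$. By Harnack's inequality its values on $|z|\le\sigma/2$ are within a factor $9$ of each other. Thus $|Q|\ge(\sigma/2)^{9N}$ there.

Now let $x\in[-\sigma/2,\sigma/2]$ with $|x-w|\le\ell$. If $|z_j-w|>2\ell$, then $|x-z_j|\ge|w-z_j|/2$. Apply P\'olya's inequality with $b=\theta\ell/4$ to the product over the other zeros, if there are any. Outside a set of length $\theta\ell$ we obtain
\[
\prod_j\frac{|x-z_j|}{|w-z_j|}\ge(\theta/8)^n .
\]
Also $|1-\bar z_jw|\ge\frac12$ and $|1-\bar z_jx|\le2$. Therefore $|B(x)|\ge(\theta/32)^n|B(w)|\ge(\theta\sigma/32)^N$, and $|G(x)|\ge(2^{-14}\theta\sigma^{10})^N\ge(\theta\sigma^{24})^N$.
\end{proof}

\subsection{The dimension-free estimate}
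We use the localization lemma of Lov\'asz and Simonovits \cite[Lemma 2.5]{LS}. It states that if $u_1,u_2$ are lower semicontinuous integrable functions on $\bR^k$ with positive integrals, then there are $a_0,a_1\in\bR^k$ and an affine function $\chi:[0,1]\to[0,\infty)$ such that
\[
\int_0^1\chi(t)^{k-1}u_l\big((1-t)a_0+ta_1\big)\,dt>0,\qquad l=1,2.
\]

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
It suffices to treat $\eps\le\frac12$ and to prove \eqref{eq:conv} with $1+C\eps$ in place of $1+\eps$. Write the right-hand side as $\log(1/\lambda)$. Taking $C_\eps$ large, we have $\lambda<\tau/2$. The sets $A=\{\|F\|>\tau/2\}$ and $S=\{\|F\|<\lambda\}$ are open and disjoint. Since $\|F\|\le1$, we have $\pr(\mu\in A)\ge3\tau^2/4$. Suppose for a contradiction that $\pr(\mu\in S)>\delta$.

\textbf{Reduction to a line.} Apply the localization lemma to $\mathbf 1_A-\tau^2/2$ and $\mathbf 1_S-\delta$, each multiplied by the density of $\mu$. It gives a probability measure $\nu$ on a segment with
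\[
\nu(A)>\tau^2/2,\qquad\nu(S)>\delta .
\]
The segment is not a point, since $A\cap S=\emptyset$. The density $q$ of $\nu$ is a multiple of $\chi^{k-1}$ times the density of $\mu$. Identify the line with $\bR$ by arc length, so that $q$ is largest at $0$, and put $h=1/q(0)$. We claim that
\begin{equation}\label{eq:needle}
q(x)\le h^{-1}e^{-x^2/(2\eta^2)}\qquad\text{and}\qquad q(x)\le h^{-1}e^{1-|x|/h}.
\end{equation}
The first bound holds because $-\log q$ is $\eta^{-2}$-strongly convex and minimal at $0$. For the second, if $q(x)=e^{-b}/h$, then log-concavity between $0$ and $x$ gives $1\ge\frac{|x|}h\int_0^1e^{-bt}dt\ge\frac{|x|}{h(1+b)}$. Integrating the first bound shows that $h\le3$.

The geometric mean of the two bounds gives $\nu(|x|>y)\le7\exp\big(-\frac y{2h}-\frac{y^2}{4\eta^2}\big)$. Since $7e^{-3\Lambda}<\tau^2/2$, the segment contains a point $a\in A$ with
\begin{equation}\label{eq:anchor}
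|a|\le6h\Lambda\qquad\text{and}\qquad a^2\le12\Lambda .
\end{equation}
Let $\Psi$ be the restriction to the line of the component of $F$ in the direction of $F(a)$. By \eqref{eq:growth}, $\Psi$ extends to an entire function with $|\Psi(x+iy)|\le e^{y^2/2}$. Also $\Psi(a)\ge e^{-\Lambda}$, and $|\Psi|\le\|F\|$ on the line.

\textbf{The local degree.} For $j\in\mathbb Z$ let $J_j=[jh-\frac h2,jh+\frac h2]$. Let $d_j$ be its distance from $0$, and put $b_j=(1-\eps)d_j^2/(2\eta^2)$. For a given $j$, set
\[
R=|a-jh|,\quad r=(1+\eps)R+\frac3\eps,\quad w=\frac{a-jh}r,\quad G(z)=\Psi(jh+rz)\,e^{r^2(z^2-1)/4}.
\]
Then $|G(z)|\le e^{r^2(|z|^2-1)/4}\le1$ on the unit disc, and $\log|G(w)|\ge-\Lambda-(r^2-R^2)/4$. With $\sigma=\eps$, the number $\rho$ of Lemma~\ref{lem:local} satisfies
\[
\log\frac1\rho\ge2\,\frac{1-\rho}{1+\rho}=2\,\frac{1-\eps}{1+\eps}\cdot\frac{r-R}{r+R}.
\]
So the lemma applies with
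\[
N_j=\frac{1+\eps}{1-\eps}\left(\frac{(r+R)^2}8+\frac\Lambda2\cdot\frac{r+R}{r-R}\right)\le(1+C\eps)\eta^2b_j+C_\eps\Lambda .
\]
The inequality uses $\frac{r+R}{r-R}\le1+\frac2\eps$, the bound $R\le d_j+C\sqrt\Lambda$ from \eqref{eq:anchor}, and $(u+v)^2\le(1+\eps)u^2+(1+\frac1\eps)v^2$.

In the variable $z$, the interval $J_j$ lies in $[-\eps/2,\eps/2]$ and within $\ell=(R+h)/r$ of $w$. On it $|\Psi|\ge|G|$. Moreover $R+h\le h(|j|+7\Lambda)$ by \eqref{eq:anchor}. Hence for every $\theta\in(0,1]$,
\begin{equation}\label{eq:cell}
|\Psi|\ge(\theta\eps^{24})^{N_j}\text{ on }J_j,\text{ outside a set of length at most }\theta h(|j|+7\Lambda).
\end{equation}

\textbf{Summing over the intervals.} A weighted geometric mean of the bounds \eqref{eq:needle} gives $q\le h^{-1}e^{1-\eps|j|-b_j}$ on $J_j$. Put
\[
\omega_j=(|j|+7\Lambda)e^{1-\eps|j|},\qquad T=\log\Big(\frac1\delta\sum_j\omega_j\Big),\qquad T'=T+24\log\frac1\eps .
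\]
If $b_j\ge T$, discard all of $J_j$. Otherwise, discard the exceptional set in \eqref{eq:cell} for $\theta=e^{b_j-T}$. In both cases the discarded set has $\nu$-measure at most $e^{-T}\omega_j$, so the total is at most $\delta$. At every remaining point of $J_j$,
\[
\log\frac1{|\Psi|}\le N_j(T'-b_j)\le(1+C\eps)\frac{\eta^2T'^2}4+C_\eps\Lambda T' .
\]
Let $t=\log(1/\delta)$. Since $1\le\sum_j\omega_j\le C_\eps\Lambda$, we have $0\le T'-t\le\log\Lambda+C_\eps$. Thus $T'\le C_\eps\log(\Lambda/\delta)$ and $T'^2\le t^2+2(T'-t)T'\le t^2+C_\eps\Lambda T'$. The last display is therefore at most $\log(1/\lambda)$, if the constants defining $\lambda$ are large enough. This gives $\nu(S)\le\delta$, a contradiction.
\end{proof}

\subsection{Non-negative functions with a gap}
\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $\Psi=h*\phi$ and $r=\sqrt s$, and note that $s\le1/32$.

\textbf{An upper bound.} By interpolation, $\|h\|_{B/(B-1)}\le\|h\|_1^{1-2/B}\|h\|_2^{2/B}\le e$, with norms taken under $\gamma$. H\"older's inequality in \eqref{eq:taylor} gives $\Psi(x)\le e^{1+(B-1)x^2/2}$ for real $x$. Since $h\ge0$, \eqref{eq:growth} yields $|\Psi(z)|\le e^{1+B|z|^2/2}\le5$ for $|z|\le2r$. By Cauchy's estimate,
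\begin{equation}\label{eq:gapupper}
|\Psi'(z)|\le5/r\le1/s\qquad\text{for }|z|\le r .
\end{equation}

\textbf{A lower bound.} Let $\pm\xi_1,\dots,\pm\xi_{n/2}$ be the zeros of $H_n$, which are real. The Hermite differential equation gives
\[
\prod_l\Big(1-\frac{x^2}{\xi_l^2}\Big)=\frac{H_n(x)}{H_n(0)}=1-\frac n2x^2+\frac{n(n-2)}{24}x^4-\cdots .
\]
Hence $\sum_l\xi_l^{-2}=n/2$ and $\sum_l\xi_l^{-4}=n(n+1)/6$, so some zero $\xi$ has $\xi^2\le3/n$. Let $Q$ be a multiple of the polynomial $H_n(x)/(x^2-\xi^2)$ with $\E Q(Z)^2=1$. Since $Q$ is orthogonal to $H_n$, we have $\E[Z^2Q(Z)^2]=\xi^2$. Define
\[
P(x)=\Big(1-\frac{nx^2}6\Big)Q(x)^2 .
\]
Then $\E P(Z)\ge\frac12$. The assumptions on $h$ give $hP\le Q^2/4$ everywhere, so $\E[(1-h(Z))P(Z)]\ge\frac14$.

By hypercontractivity \cite[Chapters 9 and 11]{OD}, a polynomial $V$ of degree $l$ has $\|V\|_4\le3^{l/2}\|V\|_2$. Applied to $Q$ and $xQ$, this gives $\|P\|_2\le3^{n-2}+3^{n-1}/2\le3^n$. As $\deg P\le2n$ and $\hat h(0)=1$, Cauchy--Schwarz yields $\sum_{j=1}^{2n}\hat h(j)^2\ge9^{-n}/16$. By \eqref{eq:taylor}, the mean of $|\Psi'|^2$ on the circle $|z|=s$ is
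\[
\sum_{j\ge1}\hat h(j)^2\frac{j\,s^{2j-2}}{(j-1)!}\ge\frac{s^{4n}}{(2n)^{2n}}\cdot\frac{9^{-n}}{16}\ge\frac{s^{4n}}{(12n)^{2n}}\ge s^{6n}.
\]

\textbf{Combining the bounds.} By \eqref{eq:gapupper}, $G(z)=s\Psi'(rz)$ is bounded by $1$ on the unit disc. By the last display there is $w$ with $|w|=r$ and $|G(w)|\ge s^{3n+1}\ge s^{4n}$. With $\sigma=r$ we have $\rho\le2r\le s^{1/4}$. Lemma~\ref{lem:local} applies with $N=16n$ and $\ell=2r$, and rescaling by $r$ proves the claim.
\end{proof}

\section{Proofs of the upper bounds in Section~\ref{sec:main}}\label{app:upper}
\subsection{The first Hermite coefficient}
\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
By \eqref{eq:taylor} and Cauchy--Schwarz, $|F_1(z)|^2\le(1+|z|^2)e^{|z|^2}\le e^{2|z|^2}$. The mean of $|F_1|^2$ on the circle $|z|=\sqrt D$ is
\[
\sum_{j\ge1}\hat f(j)^2\frac{jD^{j-1}}{(j-1)!}\ge\sum_{1\le j\le D}\hat f(j)^2\ge\frac12 .
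\]
Put $R=\eta\sqrt{2\log(4/\delta)}$, $r=4(R+\sqrt D)$ and $G(z)=e^{-r^2}F_1(rz)$. Then $|G|\le1$ on the unit disc. Since $r\ge4$, there is $w$ with $|w|\le\frac14$ and $|G(w)|\ge e^{-r^2}/2\ge(2/3)^{3r^2}$. For $\sigma=\frac12$ we have $\rho\le\frac23$. Lemma~\ref{lem:local}, with $N=3r^2$, $\ell=1$ and $\theta=\eta\delta/r$, shows that
\[
|F_1|\ge(2^{-24}\eta\delta/r)^{3r^2}
\]
on $[-R,R]$, outside a set of length $\eta\delta$. The density of $\mu$ is at most $1/(2\eta)$, and $\pr(|\mu|>R)\le\delta/2$. So the bound holds with probability at least $1-\delta$. It has the stated form because $r^2\le C(D+\eta^2\log(1/\delta))$ and $r\le CD/\delta$.

Finally, if $f\in\cF_L$, then $\sum_jj\hat f(j)^2=\E f'(Z)^2\le L^2$, so $\sum_{j>2L^2}\hat f(j)^2\le\frac12$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Let $f\in\cF_L$ and $g=f'/L$. By Theorem~\ref{thm:all}(a) with $\delta=\frac12$, Theorem~\ref{thm:conv} applies to $F=F_1/L$ with $\tau$ depending only on $L$ and $\eta$. Fix $\eps\in(0,1)$ and choose $\log(1/\delta)=(1-\eps)\frac2\eta\sqrt{\log(1/\lambda)}$. The right-hand side of \eqref{eq:conv} becomes
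\[
(1+\eps)(1-\eps)^2\log(1/\lambda)+O\big(\sqrt{\log(1/\lambda)}\big).
\]
For small $\lambda$ this is less than $\log(1/\lambda)$, uniformly in $f$. Hence $\pr(|F_1(\mu)|\le\lambda)\le\delta$, and $\eps$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
After a rotation, $P$ projects onto a set of coordinates. Let $s=\sqrt{1+\eta^2}$ and expand $f(sx)=\sum_\beta a_\beta H_\beta(x)$ in multivariate Hermite polynomials. Let $\mathcal B$ be the set of multi-indices with a non-zero entry in one of these coordinates. The assumptions give
\[
W:=\sum_{\beta\in\mathcal B}a_\beta^2\ge1,\qquad\sum_\beta|\beta|a_\beta^2\le s^2L^2\le2L^2 .
\]
By Mehler's formula, $(f*\phi_k)(\eta x)=\sum_\beta(\eta/s)^{|\beta|}a_\beta H_\beta(x)$. The gradient of the left-hand side is $\eta F_1(\eta x)$. Using Jensen's inequality,
\[
\eta^2\,\E\|PF_1(\mu)\|^2\ge\sum_{\beta\in\mathcal B}(\eta/s)^{2|\beta|}a_\beta^2\ge W(\eta/s)^{4L^2/W}\ge(\eta/2)^{4L^2}.
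\]
Apply Theorem~\ref{thm:conv} to $g=P\nabla f/L$ with $\tau=(\eta/2)^{2L^2}/L$, for which $\Lambda\le CM$.
\end{proof}

\subsection{Transformed labels}
\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Put
\[
R=\sqrt{2\log(4/\delta)},\qquad M=(R+1)^2+2\log(200L^4),\qquad p=2\lceil M\rceil+2 .
\]
Then $\pr(|\mu|>R)\le\delta/2$ and $2\le R\le p\le C\log(L/\delta)$. For a point $x_0$ with $|x_0|\le R+1$, write $y_0=f(x_0)$ and $\Delta(u)=f(x_0+u)-y_0$.

\textbf{The target leaves each value.} For an independent copy $Z'$ of $Z$, Jensen's inequality gives $\E f(Z)^4\le\E(f(Z)-f(Z'))^4\le12L^4$. So $W=(f(Z)-y_0)^2$ has $\E W=1+y_0^2$ and $\E W^2\le96L^4(\E W)^2$. By the Paley--Zygmund inequality, $\pr(W>\frac14)\ge1/(200L^4)$. For every Borel set $S$, Cauchy--Schwarz gives $\pr(Z\in S)^2\le e^{x_0^2}\,\pr(x_0+Z\in S)$. Therefore
\begin{equation}\label{eq:leave}
\pr\left(|\Delta(Z)|>\tfrac12\right)\ge e^{-M}.
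\end{equation}

\textbf{Creating a gap.} Let $h_0=\mathbf 1\{|\Delta|>\frac12\}$ in part (a), and $h_0=(2\Delta)^p$ in part (b). In both cases $0\le h_0\le(2\Delta)^p$. So $\E h_0(Z)^2\le(8L^2p)^p$, while $\E h_0(Z)\ge e^{-M}$ by \eqref{eq:leave}. Let $n$ be the least even integer with $n\ge96L^2$. If $u^2\le6/n$, then $|\Delta(u)|\le\frac14$ and $h_0(u)\le2^{-p}\le e^{-M}/4$. Thus Proposition~\ref{prop:gap} applies to $h=h_0/\E h_0(Z)$ with $B=2M+p\log(8L^2p)$. The resulting $s$ does not depend on $x_0$, and $s\ge(\delta/L)^C$.

Apply the proposition at every $x_0\in s\mathbb Z$ with $|x_0|\le R+1$, taking $\theta=\eta\delta/(8R)$. The intervals $x_0+[-s/2,s/2]$ cover $[-R,R]$ and have total length at most $4R$. The exceptional sets have total length at most $\eta\delta$, hence probability at most $\delta/2$. So with probability at least $1-\delta$, we have $|\mu|\le R$ and, for some $x_0$,
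\begin{equation}\label{eq:witness}
\big|\E_Z[h_0(\mu-x_0+Z)Z]\big|\ge e^{-M}(\theta s^{12})^{16n}\ge(\eta\delta/L)^{CL^2}.
\end{equation}
In part (a), $h_0(\mu-x_0+Z)=\mathbf 1\{|Y-y_0|>\frac12\}$. This is a function of $Y$ bounded by $1$, so (a) follows.

\textbf{Removing the noise.} In part (b), $h_0(\mu-x_0+Z)=2^p(f(\mu+Z)-y_0)^p$. The function $m(z)=\E e^{z\zeta}$ is holomorphic for $|z|<1/K$. For $|z|\le1/(4KL)$, Jensen's inequality gives $|m(z)-1|\le2^{1/4}-1<\frac12$. Define
\[
T(y)=\frac{2^pp!}{2\pi i}\oint_{|z|=1/(4KL)}\frac{e^{z(y-y_0)}}{m(z)}\,\frac{dz}{z^{p+1}} .
\]
This is a polynomial of degree $p$, and Fubini's theorem gives $\E T(u+\zeta)=2^p(u-y_0)^p$ for all real $u$. The left-hand side of \eqref{eq:witness} therefore equals $|\E[T(Y)Z]|$.

Since $\E f(Z)=0$, we have $|f(0)|\le L$ and $|y_0|\le L(R+2)$. For complex $|y|\le1$ it follows that
\[
|T(y)|\le2^{p+1}p!\,(4KL)^pe^{(R+3)/4}\le(CKLp)^p .
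\]
By Cauchy's estimate, the same bound holds for every coefficient of $T$. As $\E Z=0$, some $1\le j\le p$ satisfies
\[
|\E[Y^jZ]|\ge(\eta\delta/L)^{CL^2}(CKLp)^{-p}.
\]
Next, $|Y|\le L(1+R+|Z|)+|\zeta|$ gives $\|Y\|_{4p}\le CKLp$, so $\|Y^j\|_4\le(CKLp)^p$ for all $j\le p$. Both claims of (b) now follow from
\[
p\log(CKLp)\le C\log(L/\delta)\big(L^2+\log K+\log\log(e/\delta)\big).\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds in Section~\ref{sec:main}}\label{app:lower}
\subsection{Targets with a zero of high order}
If $f\in\cF_L$, then $|F_1(x+iy)|\le Le^{y^2/2}$ by \eqref{eq:growth}. Suppose that $F_1$ vanishes to order at least $m$ at a real point $x_0$. The Schwarz lemma on the disc of radius $\sqrt m$ about $x_0$ gives
\begin{equation}\label{eq:schwarz}
|F_1(x_0+x)|\le L\big(|x|\sqrt{e/m}\big)^m\qquad\text{for }|x|\le\sqrt m .
\end{equation}
We create such zeros by a small change of $f'$.

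For a bounded continuous $g$, let $\sd(g)$ be the standard deviation of $\int_0^Zg(u)\,du$. This is a seminorm, and $\sd(g)\le\|g\|_\infty$. If $\sd(g)>0$, let $f_g$ be the normalized function with derivative $g/\sd(g)$. Its first Hermite coefficient is $F_1=(g*\phi)/\sd(g)$, and $f_g\in\cF_L$ whenever $\|g\|_\infty\le L\sd(g)$.

The Hermite functions $\psi_j(u)=\pi^{-1/4}H_j(\sqrt2u)e^{-u^2/2}$ form an orthonormal basis of $L^2(\bR)$. They satisfy Cram\'er's inequality $\|\psi_j\|_\infty\le1$ and the identity $\sqrt2\,\psi_j'=\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1}$. The generating function of the $H_j$ gives the expansion underlying the Bargmann transform \cite{Ba}: for complex $z$,
\begin{equation}\label{eq:bargmann}
\phi(\cdot-z)=(4\pi)^{-1/4}\sum_{j\ge0}e_j(z)\psi_j\quad\text{in }L^2(\bR),\qquad e_j(z)=\frac{z^je^{-z^2/4}}{\sqrt{2^jj!}} .
\end{equation}
Let $\Pi_{m,x_0}$ be the orthogonal projection of $L^2(\bR)$ onto the span of $\psi_j(\cdot-x_0)$, $0\le j<m$. By \eqref{eq:bargmann}, for every $g\in L^2(\bR)$ the function $(g-\Pi_{m,x_0}g)*\phi$ vanishes to order at least $m$ at $x_0$.

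Put $R_m=\sqrt{2m}+m^{1/4}$. For real $z$, the numbers $e_j(z)^2$ are the Poisson probabilities with mean $z^2/2$. For fixed $v\in\bR$ and large $m$, the mean $(R_m-v)^2/2$ lies in $[m+m^{3/4},2m]$. The Chernoff bound for the lower tail then gives
\begin{equation}\label{eq:poisson}
\max_{j<m}|e_j(R_m-v)|\le e^{-\sqrt m/8}.
\end{equation}

Let $\mathcal G$ be the linear span of the real translates of $\phi$, and write $\|g\|_{C^1}=\|g\|_\infty+\|g'\|_\infty$.

\begin{lemma}\label{lem:zeros}
(i) For each $g\in\mathcal G$, $\|\Pi_{m,R_m}g\|_{C^1}\to0$ as $m\to\infty$.

(ii) There is an absolute constant $C_1$ such that for all large $m$, some $f\in\cF_{C_1\sqrt m}$ has $F_1$ vanishing to order at least $m$ at $0$.
\end{lemma}
\begin{proof}
For $g=\phi(\cdot-v)$, \eqref{eq:bargmann} and \eqref{eq:poisson} give $\|\Pi_{m,R_m}g\|_{C^1}\le Cm^{3/2}e^{-\sqrt m/8}$ for large $m$. Part (i) follows by linearity.

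For (ii), let $\omega=R_m$ and $g_0(u)=\phi(u)\cos(\omega u)=e^{-\omega^2/2}\operatorname{Re}\phi(u-i\omega)$. By \eqref{eq:bargmann},
\[
|\langle g_0,\psi_j\rangle|\le e^{-\omega^2/2}|e_j(i\omega)|=e_j(\omega),
\]
so $\|\Pi_{m,0}g_0\|_\infty\le me^{-\sqrt m/8}$. Two integrations by parts give $\int_0^xg_0=\phi(x)\sin(\omega x)/\omega+O(\omega^{-2})$, uniformly in $x$. The function $\phi(x)\sin(\omega x)$ is odd, and its second moment under $\gamma$ tends to $\frac12\E\phi(Z)^2$. Hence for large $m$, the function $g=g_0-\Pi_{m,0}g_0$ has $\sd(g)\ge c/\sqrt m$ and $\|g\|_\infty\le1$. Take $f=f_g$.
\end{proof}

\subsection{Sharpness of the estimates}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
Let $\mathcal X$ be the Banach space obtained as the closure of $\mathcal G$ under $\|\cdot\|_{C^1}$. It is invariant under translation. It contains all derivatives of $\phi$, as limits of finite differences, and hence all translates of the $\psi_j$. The set
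\[
\mathcal U=\left\{g\in\mathcal X:\|g\|_\infty<L\sd(g),\ g'(\tfrac12)\ne0\right\}
\]
is open. To see that it is non-empty, consider $g_T=\mathbf 1_{[-T,T]}*\phi$, which lies in $\mathcal X$ as a limit of Riemann sums. We have $\|g_T\|_\infty\le1$ and $g_T'(\frac12)\ne0$. By dominated convergence, $\sd(g_T)\to1>1/L$ as $T\to\infty$.

Fix any $g\in\mathcal U\cap\mathcal G$ and let $g_m=g-\Pi_{m,R_m}g$. By Lemma~\ref{lem:zeros}(i), $g_m\to g$, so $g_m\in\mathcal U$ for large $m$. The coefficient $F_1$ of $f_{g_m}\in\cF_L$ vanishes to order at least $m$ at $R_m$. Let $I_m=\{x:|x-R_m|\le e^{-m/\eta^2}\}$. By \eqref{eq:schwarz}, for large $m$,
\begin{equation}\label{eq:flat}
\max_{I_m}|F_1|<e^{-m^2/\eta^2}.
\end{equation}
Since $R_m^2/2=(1+o(1))m$, we have $\pr(\mu\in I_m)=\exp(-(2+o(1))m/\eta^2)$. Choosing $m=\lceil\eta\sqrt{\log(1/\lambda)}\rceil$ proves the lower bound on the supremum.

It remains to find a single function. Let $\mathcal U_l$ be the set of $g\in\mathcal U$ such that $f_g$ satisfies \eqref{eq:flat} for some $m\ge l$. This set is open, because $g\mapsto(g*\phi)/\sd(g)$ is continuous from $\mathcal U$ to the uniform norm. It is dense in $\mathcal U$ by the previous paragraph. Baire's theorem gives some $g\in\bigcap_l\mathcal U_l$. Then $f_g\in\cF_L\cap C^2(\bR)$, $f_g''(\frac12)\ne0$, and \eqref{eq:flat} holds for infinitely many $m$. The rate is attained along the corresponding values $\lambda=e^{-m^2/\eta^2}$.
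\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
Let $t=\log(1/\delta)$. In both cases below, $m\ge c(L^2+\eta^2t)$, so $m$ is as large as needed once $L_0$ is large.

Suppose that $\eta^2t\le L^2$. Take $f$ from Lemma~\ref{lem:zeros}(ii) with $m=\lfloor L^2/C_1^2\rfloor$. The event $|\mu|\le2\eta\delta$ has probability at least $2\delta\,\pr(|Z|\le1)\ge\delta$. On it, \eqref{eq:schwarz} gives
\[
|F_1(\mu)|\le L(C\eta\delta/L)^m\le(\eta\delta/L)^{m/2}.
\]

Suppose that $\eta^2t>L^2$, and let $m=\lfloor\eta^2t/10\rfloor$. The previous proof, with Lipschitz constant $2$, gives $f\in\cF_2\subset\cF_L$ whose $F_1$ vanishes to order at least $m$ at $R_m$. That construction does not involve $\eta$. Since $R_m+1\le2\sqrt m$, the event $|\mu-R_m|\le\sqrt\delta$ has probability at least
\[
\frac{2\sqrt\delta}{\sqrt{2\pi}}\,e^{-2m/\eta^2}\ge\sqrt{2/\pi}\;\delta^{7/10}\ge\delta,
\]
where we used $\delta<e^{-L_0^2}$. On this event, \eqref{eq:schwarz} gives $|F_1(\mu)|\le\delta^{m/2}$. Finally $L/\eta\le\sqrt t\le1/\delta$, so $\delta^{m/2}\le(\eta\delta/L)^{m/4}$.
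\end{proof}

\end{document}
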